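# EXACT EVALUATION BUDGETS FOR VARIATIONAL INEQUALITIES OVER FIXED POINTS OF DEMICONTRACTIVE MAPPINGS UNDER CONDITION (Z)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone, Lipschitz variational inequalities over the common fixed points of a sequence of $\xi_k$-demicontractive mappings $S_k$ satisfying condition $(Z)$. The convergence theorem of Truong, Kim and Anh for this problem requires $\sup_k\xi_k<1$. We show that their algorithm, with suitable parameters, converges strongly whenever $\sum(1-\xi_k)^2=\infty$. In an infinite-dimensional separable Hilbert space this is best possible: if $S_k$ may be evaluated $m_k$ times, a method that converges on all such problems exists if and only if $\sum m_k(1-\xi_k)^2=\infty$. For strict pseudocontractions the exact criterion is $\sum m_k^2(1-\xi_k)^2=\infty$, and for those of gradient type it is $\sum m_k^2(1-\xi_k)=\infty$. When the relevant series is finite, every randomized method fails almost surely, on some problem, to converge even weakly to the solution. In the plane, for demicontractive mappings evaluated once each in their given order, the criterion becomes $\sum 2^k(1-\xi_k)=\infty$.

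**2020 Mathematics Subject Classification:** 47J25, 47J20, 65K15, 68Q25.

**Keywords:** Variational inequality, demicontractive mapping, condition $(Z)$, inertial method, oracle lower bound.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $A:\mathcal H\to\mathcal H$ be $\beta$-strongly monotone and $L$-Lipschitz continuous. Given mappings $S_1,S_2,\dots$ on $\mathcal H$ with $\Omega:=\bigcap_k\mathrm{Fix}(S_k)\neq\emptyset$, the problem $\mathrm{VIF}(\Omega,A)$ asks for $x^*\in\Omega$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega .$$

Yamada's hybrid steepest-descent method [20] solves this problem for finitely many nonexpansive mappings. It was extended to quasi-nonexpansive and demicontractive mappings in [21, 12], and to sequences of mappings in [1, 2, 6].

Truong, Kim and Anh [17] treat a sequence of $\xi_k$-demicontractive mappings satisfying condition $(Z)$. Their inertial algorithm evaluates $S_k$ twice in iteration $k$ and never returns to it. Its relaxation parameters must satisfy both $\alpha_k\le1-\xi_k$ and $\inf_k\alpha_k>0$. Their theorem therefore contains the implicit hypothesis $\sup_k\xi_k<1$, which excludes, for example, $\xi_k=k/(k+1)$. One cannot simply pass to the quasi-nonexpansive mappings $(1-\alpha_k)I+\alpha_kS_k$, because these may lose condition $(Z)$ when $\alpha_k\to0$.

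We determine how far this hypothesis can be relaxed, by their algorithm or by any other. Suppose that $S_k$ may be evaluated at most $m_k$ times and that $\mathcal H$ is separable and infinite-dimensional. We prove that, under condition $(Z)$, a method converging on the whole class exists exactly when the series in Table 1 diverges.

| Class of $S_k$ | Series |
|---|---|
| $\xi_k$-demicontractive | $\sum m_k(1-\xi_k)^2$ |
| $\xi_k$-strictly pseudocontractive | $\sum m_k^2(1-\xi_k)^2$ |
| $\xi_k$-strictly pseudocontractive, with $I-S_k$ a gradient | $\sum m_k^2(1-\xi_k)$ |

TABLE 1. The three solvability criteria.

The necessity holds for randomized methods with unlimited memory that choose the points and the order of their evaluations adaptively. In particular, the algorithm of [17] can be tuned to solve the demicontractive class whenever any method with bounded $\{m_k\}$ can solve it.

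The closest earlier thresholds known to us concern particular iterations. Brézis and Lions [4] proved weak convergence of the proximal point algorithm when its steps satisfy $\sum r_k^2=\infty$, and for subdifferentials when $\sum r_k=\infty$. Sulaver [16] showed that a viscosity iteration with vanishing resolvent parameters converges for weights $o(r_k^2)$, or $o(r_k)$ in the potential case, and that these exponents are sharp for that iteration. Our sufficiency proof uses the same comparison of scales, together with the standard estimates for Halpern's iteration [8, 11] and Nesterov's method [14].

Lower bounds valid for general methods, such as [7, 9, 13, 15, 18], concern one operator or a finite sum. They limit the accuracy after a given number of evaluations, and do not exclude convergence. We borrow several of their tools: chains hidden in random frames [5, 18], smoothed maxima [9], and flat gates with radial projection as used in [7]. The new difficulty is to join infinitely many chains. Condition $(Z)$ forces later mappings to encode the part of the solution hidden by earlier ones, yet their evaluations must not disclose it.

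Section 2 fixes the definitions and the model of computation. Section 3 proves sufficiency and Section 4 proves necessity. Section 5 contains examples and an exact criterion in the plane, which shows that the assumption of infinite dimension cannot be dropped.

## 2. Preliminaries

For a mapping $S$ and $\xi\in[0,1)$ we write
$$F=I-S,\qquad \varepsilon=\frac{1-\xi}{2}\in\Big(0,\frac12\Big],$$
and likewise $F_k,\varepsilon_k$. Expanding squares puts the usual definitions in the following form.

**Definition 2.1.** Let $\mathrm{Fix}(S)\ne\emptyset$. The mapping $S$ is

(1) *$\xi$-demicontractive*, written $S\in\mathcal D(\varepsilon)$, if
$$\langle Fx,x-p\rangle\ge\varepsilon\|Fx\|^2,\qquad\forall x\in\mathcal H,\ p\in\mathrm{Fix}(S);\tag{2.1}$$

(2) *$\xi$-strictly pseudocontractive*, written $S\in\mathcal P(\varepsilon)$, if $\langle Fx-Fy,x-y\rangle\ge\varepsilon\|Fx-Fy\|^2$ for all $x,y$, or equivalently if $I-2\varepsilon F$ is nonexpansive;

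(3) *of gradient type*, written $S\in\mathcal G(\varepsilon)$, if $F$ is $1/\varepsilon$-Lipschitz and is the gradient of a convex function.

By the Baillon–Haddad theorem [3], $\mathcal G(\varepsilon)$ consists of the members of $\mathcal P(\varepsilon)$ for which $F$ is a gradient. Also $\mathcal P(\varepsilon)\subset\mathcal D(\varepsilon)$. The set $\mathrm{Fix}(S)$ is the solution set of the inequalities (2.1), which are affine in $p$, so it is closed and convex. Hence $x^*$ exists and is unique. We put
$$\sigma_{\mathcal D}(\varepsilon,m)=m\varepsilon^2,\qquad\sigma_{\mathcal P}(\varepsilon,m)=m^2\varepsilon^2,\qquad\sigma_{\mathcal G}(\varepsilon,m)=m^2\varepsilon .$$

**Definition 2.2.** A sequence $\{S_k\}$ with $\Omega\neq\emptyset$ satisfies *condition $(Z)$* [1] if $\Omega$ contains all weak cluster points of every bounded sequence $\{y^k\}$ with $F_ky^k\to0$. For $\mathcal C\in\{\mathcal D,\mathcal P,\mathcal G\}$ and given $\{\varepsilon_k\}$, a *$\mathcal C$-problem* is a problem $\mathrm{VIF}(\Omega,A)$ in which $S_k\in\mathcal C(\varepsilon_k)$ for all $k$ and $(Z)$ holds.

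**Definition 2.3.** Let $m_k$ be positive integers. A *method with budget $\{m_k\}$* knows $A,\beta,L,\{\varepsilon_k\}$ and has a random seed. At each time $t=1,2,\dots$ it may choose an index $k$ and a point $y$ and receive $S_ky$. It then outputs a point. All choices are measurable functions of the seed and the answers received. Whatever the answers, no index $k$ is chosen more than $m_k$ times. The method *solves* a problem if its outputs converge strongly to $x^*$ almost surely.

**Lemma 2.4.** ([19]) *Let $s_k\ge0$ and $s_{k+1}\le(1-a_k)s_k+a_kb_k$ for large $k$, where $a_k\in[0,1]$, $\sum a_k=\infty$ and $\limsup b_k\le0$. Then $s_k\to0$.*

**Lemma 2.5.** *Assume $(Z)$ and put*
$$e_k(x)=\inf_{y\in\mathcal H}\big(\|x-y\|^2+\|F_ky\|^2\big)^{1/2}.\tag{2.2}$$
*Then*
$$k_1<k_2<\cdots,\quad u^i\rightharpoonup u,\quad e_{k_i}(u^i)\to0\quad\Longrightarrow\quad u\in\Omega.\tag{2.3}$$

*Proof.* Choose $y^{k_i}$ with $u^i-y^{k_i}\to0$ and $F_{k_i}y^{k_i}\to0$. At all other indices let $y^k$ be one fixed element of $\Omega$. Apply $(Z)$ to $\{y^k\}$. □

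## 3. Algorithm and its convergence

We run the scheme of [17] with general mappings $T_k$, under the following assumptions.

$(A_1)$ $A$ is $\beta$-strongly monotone and $L$-Lipschitz, and $\Omega$ is nonempty, closed and convex.

$(A_2)$ There are $c_0>0$, numbers $\rho_k\in(0,1]$ and functions $e_k\ge0$ with property (2.3) such that
$$\|T_kx-p\|^2\le\|x-p\|^2-c_0\big(\|T_kx-x\|^2+\rho_ke_k(x)^2\big),\quad\forall x\in\mathcal H,\ p\in\Omega.\tag{3.1}$$

$(A_3)$ $\lambda\in(0,2\beta/L^2)$, $0<c_1\le\beta_k\le1$, $\gamma_k\in(0,1)$, $\mu_k,\tau_k\ge0$, and
$$\sum\gamma_k=\infty,\qquad\gamma_k/\rho_k\to0,\qquad\tau_k/\gamma_k\to0 .$$

Assumption $(A_3)$ can be met whenever $\sum\rho_k=\infty$. Take $\gamma_k=\rho_k/(1+\rho_1+\dots+\rho_k)$ and $\tau_k=\gamma_k/k$. The product $\prod(1-\gamma_k)$ then telescopes to $0$, so $\sum\gamma_k=\infty$.

**Algorithm 3.1.**

**Initialization:** Choose $x^0,x^1\in\mathcal H$ and $T_k'\in\{I,T_k\}$. Set $k=1$.

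**Step 1.** Put $\theta_k=\min\{\mu_k,\tau_k/\|x^k-x^{k-1}\|\}$, or $\theta_k=\mu_k$ if $x^k=x^{k-1}$.

**Step 2.** Compute
$$\begin{cases}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ z^k=(1-\gamma_k)T_kw^k+\gamma_k(w^k-\lambda Aw^k),\\ x^{k+1}=(1-\beta_k)T_kw^k+\beta_kT_k'z^k.\end{cases}$$

**Step 3.** Increase $k$ by one and go to Step 1.

The algorithm of [17] is the case $T_k=T_k'=I-\alpha_kF_k$.

**Theorem 3.2.** *Under $(A_1)$–$(A_3)$, the iterates of Algorithm 3.1 converge strongly to $x^*$.*

*Proof.* The mapping $I-\lambda A$ is a contraction with constant $\delta=(1-2\lambda\beta+\lambda^2L^2)^{1/2}<1$. Neither $T_k$ nor $T_k'$ increases the distance to $x^*$, and $\|w^k-x^k\|\le\tau_k$. Hence
$$\|x^{k+1}-x^*\|\le[1-(1-\delta)\beta_k\gamma_k]\|x^k-x^*\|+\beta_k\gamma_k\Big(\lambda\|Ax^*\|+\frac{\tau_k}{c_1\gamma_k}\Big).$$
So $\{x^k\}$ is bounded, and so are $\{w^k\}$, $\{T_kw^k\}$ and $\{z^k\}$.

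Convexity and the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ give
$$\|z^k-x^*\|^2\le(1-\gamma_k)\|T_kw^k-x^*\|^2+\gamma_k\delta^2\|w^k-x^*\|^2+2\gamma_k\lambda\langle Ax^*,x^*-z^k\rangle .$$
Put $s_k=\|x^k-x^*\|^2$, $d_k=\|T_kw^k-w^k\|$ and $a_k=(1-\delta^2)\beta_k\gamma_k$. Once $\gamma_k\le1/2$, convexity and (3.1) yield
$$s_{k+1}\le(1-a_k)\|w^k-x^*\|^2-\frac{c_0}2\big(d_k^2+\rho_ke_k(w^k)^2\big)+2\beta_k\gamma_k\lambda\langle Ax^*,x^*-z^k\rangle .$$
We have $\|z^k-w^k\|\le d_k+O(\gamma_k)$. Replacing $z^k$ by $w^k$ in the last term therefore costs at most $c_0d_k^2/2+O(\gamma_k^2)$. Also $\|w^k-x^*\|^2=s_k+o(\gamma_k)$. Thus
$$s_{k+1}\le(1-a_k)s_k+\beta_k\gamma_k(b_k+o(1)),\qquad b_k:=2\lambda\langle Ax^*,x^*-w^k\rangle-\frac{c_0\rho_k}{2\gamma_k}e_k(w^k)^2 .$$

Suppose that $b_k\ge b>0$ along a subsequence, on which we may assume $w^k\rightharpoonup u$. Since $\rho_k/\gamma_k\to\infty$, we have $e_k(w^k)\to0$ along it. Then $u\in\Omega$ by (2.3), and $b\le2\lambda\langle Ax^*,x^*-u\rangle\le0$, a contradiction. So $\limsup b_k\le0$, and Lemma 2.4 applies. □

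**Lemma 3.3.** *Let $e_k$ be given by (2.2). Inequality (3.1) holds with $c_0=1/24$ for a mapping $T_k$ that can be computed from*

(1) *one evaluation of $S_k\in\mathcal D(\varepsilon_k)$, with $\rho_k=\varepsilon_k^2$;*

(2) *$m$ evaluations of $S_k\in\mathcal P(\varepsilon_k)$, with $\rho_k=\min\{1,m^2\varepsilon_k^2\}$;*

(3) *$m$ evaluations of $S_k\in\mathcal G(\varepsilon_k)$, with $\rho_k=\min\{1,m^2\varepsilon_k\}$.*

*Proof.* We omit the index $k$ and fix $x\in\mathcal H$ and $p\in\Omega$.

(1) Take $T=I-\varepsilon F$. By (2.1), $\|Tx-p\|^2\le\|x-p\|^2-\varepsilon^2\|Fx\|^2$. It remains to note that $e(x)\le\|Fx\|$.

(2) Let $y_0=x$, $g_j=\varepsilon Fy_j$ and $y_{j+1}=[x+(j+1)(y_j-2g_j)]/(j+2)$. With $u_j=x-y_j$ we have
$$y_{j+1}-y_j=\frac{u_{j+1}}{j+1}-2g_j=\frac{u_j-2(j+1)g_j}{j+2}.$$
In the inequality $\langle g_{j+1}-g_j,y_{j+1}-y_j\rangle\ge\|g_{j+1}-g_j\|^2$, pair the first expression with $g_{j+1}$ and the second with $g_j$. For $Q_j=\langle g_j,u_j\rangle-j\|g_j\|^2$ this gives $Q_{j+1}/(j+1)\ge Q_j/(j+2)$. Since $Q_0=0$, all $Q_j$ are nonnegative. Adding (2.1), we see that $h_j=(j+1)g_j$ satisfies
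$$\langle h_j,x-p\rangle\ge\|h_j\|^2.$$
Let $h_i$ have the largest norm $D$ among $h_0,\dots,h_{m-1}$, and put $Tx=x-h_i$. Then $\|Tx-p\|^2\le\|x-p\|^2-D^2$.

The recursion gives $(j+1)u_j=2(h_0+\dots+h_{j-1})$, so $\|x-y_{m-1}\|\le2D$. Also $\|Fy_{m-1}\|\le D/(m\varepsilon)$. Hence $\|Tx-x\|^2+\rho e(x)^2\le6D^2$.

(3) Let $F=\nabla f$ with $\min f=f(p)=0$. Put $a_j=\varepsilon j/2$ and $b_j=\varepsilon j(j+1)/4$, so that $b_j=b_{j-1}+a_j$ and $a_j^2\le\varepsilon b_j$. Starting from $y_0=x$ and $h_0=0$, define for $1\le j\le m$
$$v_j=\frac{b_{j-1}y_{j-1}+a_j(x-h_{j-1})}{b_j},\quad h_j=h_{j-1}+a_jFv_j,\quad y_j=\frac{b_{j-1}y_{j-1}+a_j(x-h_j)}{b_j}.$$
Since $y_j=v_j-(a_j^2/b_j)Fv_j$, the descent lemma and convexity give
$$b_jf(y_j)\le b_jf(v_j)-\tfrac12a_j^2\|Fv_j\|^2\le b_{j-1}f(y_{j-1})+a_j\langle Fv_j,x-h_{j-1}-p\rangle-\tfrac12a_j^2\|Fv_j\|^2 .$$
Summation yields $\langle h_j,x-p\rangle\ge b_jf(y_j)+\frac12\|h_j\|^2$. Let $h_i$ have the largest norm $D$ among $h_1,\dots,h_m$, and put $Tx=x-(h_i+h_m)/4$. Then
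$$\|Tx-p\|^2\le\|x-p\|^2-\tfrac18\big(D^2+m^2\varepsilon f(y_m)\big).$$

The point $y_m$ is a convex combination of the points $x-h_j$, so $\|x-y_m\|\le D$. Let $y$ be the proximal point defined by $y+Fy=y_m$; it need not be computed. Convexity gives $f(y_m)\ge f(y)+\|Fy\|^2\ge\|Fy\|^2$, whence $e(x)^2\le2D^2+3f(y_m)$. Thus $\|Tx-x\|^2+\rho e(x)^2\le3\big(D^2+m^2\varepsilon f(y_m)\big)$. □

**Theorem 3.4.** *Let $\mathcal H$ be any real Hilbert space.*

(1) *If $\sum(1-\xi_k)^2=\infty$, the algorithm of [17] with $\alpha_k=(1-\xi_k)/2$, and with parameters satisfying $(A_3)$ for $\rho_k=\alpha_k^2$, solves every $\mathcal D$-problem.*

(2) *Let $\mathcal C\in\{\mathcal D,\mathcal P,\mathcal G\}$. If $\sum\sigma_{\mathcal C}(\varepsilon_k,m_k)=\infty$, a deterministic method with budget $\{m_k\}$ solves every $\mathcal C$-problem.*

*Proof.* Part (1) follows from Lemmas 2.5 and 3.3(1) and Theorem 3.2. For part (2) take $T_k'=I$. The classes $\mathcal P$ and $\mathcal G$ are then covered by Lemma 3.3(2) and (3).

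For $\mathcal D$, form a new sequence by repeating each $S_k$ exactly $m_k$ times. It satisfies $(Z)$ by Lemma 2.5, because any subsequence can be thinned so that it uses each $k$ at most once. Apply Lemma 3.3(1) to this sequence. The numbers $\rho$ now have sum $\sum m_k\varepsilon_k^2=\infty$. □

## 4. Lower bounds

We write $\Pi_a$ for the projection onto the closed ball of radius $a$ about $0$, and $[t]_a^b=\min\{b,\max\{a,t\}\}$. Given Euclidean spaces $W$ and $E$, a *frame* is a tuple $U=(U_1,\dots,U_n)$ of linear isometries $W\to E$ with pairwise orthogonal ranges. Each adjoint $U_j^*$ is extended by zero on $E^\perp$.

The next lemma extends a hidden point $q\in V$ to a point $q^+\in V\oplus E$. The price is an increase of the squared norm by a factor $1+O(\sigma_{\mathcal C})$. Property (b) will give condition $(Z)$. Property (c) will ensure that $m$ evaluations disclose neither $q$ nor the last member of the frame.

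**Lemma 4.1.** *Let $\mathcal C\in\{\mathcal D,\mathcal P,\mathcal G\}$, $\sigma:=\sigma_{\mathcal C}(\varepsilon,m)\le10^{-3}$ and $n=m+1$. Let $V\ne\{0\}$ be a Euclidean space and $r,R\ge1$. There are a Euclidean space $W$ and numbers $\nu>0$ and $r^+\in[r,r\sqrt{1+1024\sigma}]$ with the following property. For every $E$, every frame $U$ and every $q\in V$ with $\|q\|=r$, there are a point*
$$q^+=q+\sum_{j=1}^nU_j\zeta_j(q),\qquad\zeta_j(q)\in W,\quad\zeta_n(q)\ne0,\quad\|q^+\|=r^+,$$
*and a mapping $F=F_{q,U}$ on $V\oplus E$ such that:*

(a) *$I-F\in\mathcal C(\varepsilon)$, $F$ is $1/\varepsilon$-Lipschitz, and $Fq^+=0$;*

(b) *$\min\{1,\|x-q^+\|\}\le24\|Fx\|+1/R$ whenever $\|x\|\le R$;*

(c) *for $1\le j\le m$ there is a function $\Phi_j$, not depending on $q$, such that*
$$Fx=\Phi_j(x;U_1,\dots,U_j)\quad\text{whenever }\ \|U_i^*x\|\le\nu\|x\|\ \text{ for all }i\ge j.$$

*All these objects are Borel functions of $(x,q,U)$.*

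*Proof.* Measurability will be clear from the formulas.

**Case $\mathcal D$.** Take $W=\mathbb R$, identify $U_j$ with a unit vector $u_j$, and write $t_j=\langle u_j,x\rangle$. Put $\zeta_j=3\varepsilon$. Then $(r^+)^2=r^2+9n\varepsilon^2\le r^2(1+18\sigma)$. Let $Q=\max\{R,r^+,\sqrt n+1\}$ and
$$\varphi_j=[t_j/\varepsilon-3]_{-1}^1,\qquad\psi_j=[t_j/\varepsilon-1]_0^1,\qquad\psi_0=1,\qquad\chi=[2-\|x\|/Q]_0^1 .$$
Define
$$G_1=\sum_{j=1}^n\psi_{j-1}\varphi_ju_j,\qquad G_2=\psi_n\Pi_1(x-q^+),\qquad G_3=x-\Pi_Qx,$$
$$Fx=\tfrac15(\chi G_1+\chi G_2+G_3).$$

The vectors $v$ with $\langle v,x-q^+\rangle\ge\varepsilon\|v\|^2$ form a convex set containing $0$. It contains $G_1$ because $\varphi_j(t_j-3\varepsilon)\ge\varepsilon\varphi_j^2$. It contains $G_2$ and $G_3$ by the projection inequality. Hence it contains $Fx$.

As functions of $x$, the vectors $G_1,G_2,G_3$ have Lipschitz constants $2/\varepsilon$, $1/\varepsilon+1$ and $1$. Moreover, $\|G_1+G_2\|\le Q$ and $\chi$ is $1/Q$-Lipschitz. So $F$ has Lipschitz constant at most $(3/\varepsilon+3)/5\le1/\varepsilon$.

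The $u_j$-coordinates of $G_1$ and $G_2$ are both nonnegative multiples of $t_j-3\varepsilon$. In particular $\langle G_1,G_2\rangle\ge0$. If $\|G_1+G_2\|<1$, then $\psi_{j-1}|\varphi_j|<1$ for all $j$. Since $|\varphi_j|<1$ implies $\psi_j=1$, induction then gives $\psi_n=1$. Therefore
$$5\|Fx\|=\|G_1+G_2\|\ge\min\{1,\|x-q^+\|\}\qquad\text{for }\|x\|\le Q.$$
For $\|x\|>Q$ we have $5\langle Fx,x-q^+\rangle\ge\|G_3\|^2>0$. So $q^+$ is the only zero of $F$, and (a) and (b) hold.

Take $\nu=\varepsilon/(2Q)$. Under the hypothesis of (c), either $\chi=0$, or $\psi_i=0$ for all $i\ge j$. In both cases $5Fx=\chi\sum_{i\le j}\psi_{i-1}\varphi_iu_i+G_3$, which proves (c).

**Case $\mathcal P$.** Take $W=V\oplus V$ and write $U_j(y,z)=a_jy+b_jz$ with isometries $a_j,b_j:V\to E$. Note that $n\varepsilon<1$. Put
$$s=\varepsilon\sqrt n,\quad c=\sqrt{1-s^2},\quad\kappa=\frac s{1+c},\quad\eta=\min\Big\{\frac{\kappa r}n,\frac{\varepsilon}{24R\sqrt{2n}}\Big\}.$$
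Fix a unit vector $e\in V$. Let $O$ be the hyperplane reflection of $V$ exchanging $q$ and $re$, with $O=I$ if $q=re$. Set
$$\zeta_j(q)=\Big(\big(\kappa r-(j-1)\eta\big)\frac qr,\ \big(\kappa r+(n-j+1)\eta\big)e\Big).$$
The norm $r^+$ of $q^+$ does not depend on $q$, and $(r^+)^2\le r^2+5n\kappa^2r^2\le r^2(1+20\sigma)$.

Let $Q=\max\{R,r^+\}$, and let $g=I-\Pi_\eta$ on $V$. Given $x$, let $v$ be the $V$-component of $\Pi_Qx$, and put $y_j=a_j^*\Pi_Qx$ and $z_j=b_j^*\Pi_Qx$. Define
$$\begin{aligned}Nx={}&\big(cv+sOg(z_n)\big)+a_1\big(sv-cOg(z_n)\big)+b_1\big(2\kappa re-Og(y_n)\big)\\&+\sum_{j<n}\big(a_{j+1}g(y_j)+b_{j+1}g(z_j)\big),\end{aligned}$$
and $F=(I-N)/(2\varepsilon)$. The mapping $x\mapsto(v,(g(y_j))_j,(g(z_j))_j)$ is nonexpansive, and $N$ is its composition with an affine isometry. So $N$ is nonexpansive.

At $x=q^+$ we have $g(y_j)=y_{j+1}$ and $g(z_j)=z_{j+1}$ for $j<n$, while $Og(y_n)=(\kappa r-n\eta)e$ and $Og(z_n)=\kappa q$. Since $c+s\kappa=1$ and $s-c\kappa=\kappa$, we get $Nq^+=q^+$. This proves (a).

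Take $\nu=\eta/Q$. The hypothesis of (c) gives $g(y_i)=g(z_i)=0$ for $i\ge j$. Then $O$ and $U_{j+1},\dots,U_n$ disappear from the formula for $Nx$, which proves (c).

For (b), let $\Lambda$ be the linear mapping obtained from $N$ by deleting the constant term and replacing $g$ and $\Pi_Q$ by the identity. We claim that
$$\|d\|\le\frac{12}\varepsilon\|d-\Lambda d\|,\qquad\forall d\in V\oplus E.\tag{4.1}$$
Let $\Delta=\|d-\Lambda d\|$, let $v,y_j,z_j$ now denote the coordinates of $d$, and put $z=Oz_n$. The consecutive differences in the list
$$y_1,\dots,y_n,-Oz_1,\dots,-Oz_n$$
have the norms of distinct components of $d-\Lambda d$. Thus any two entries differ by at most $\sqrt{2n}\,\Delta$, and in particular $\|y_1+z\|\le\sqrt{2n}\,\Delta$.

Two further components of $d-\Lambda d$ are $(1-c)v-sz$ and $y_1-sv+cz$. Hence the pair
$$\big((1-c)v-sz,\ -sv-(1-c)z\big)$$
has norm at most $(1+\sqrt{2n})\Delta$. Its squared norm is $((1-c)^2+s^2)(\|v\|^2+\|z\|^2)$, so $\|v\|\le3\Delta/\varepsilon$. Since $1-c\le s^2$, we also have $s\|z\|\le\Delta+s^2\|v\|$, which gives $\sqrt n\|z\|\le4\Delta/\varepsilon$.

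The component of $d$ in the ranges of the frame therefore has norm at most $\sqrt{2n}(\|z\|+\sqrt{2n}\Delta)\le8\Delta/\varepsilon$. Its remaining component in $E$ has norm at most $\Delta$. This proves (4.1).

If $\|x\|\le R$, then $\Pi_Q$ fixes both $x$ and $q^+$. Since $g$ moves points by at most $\eta$,
$$\|Nx-Nq^+-\Lambda(x-q^+)\|\le2\eta\sqrt{2n}.$$
Now (4.1) gives $\|x-q^+\|\le24\|Fx\|+24\eta\sqrt{2n}/\varepsilon\le24\|Fx\|+1/R$.

**Case $\mathcal G$.** Take $W=\mathbb R$ and unit vectors $u_j$ as in the first case. Put
$$M=\sqrt{r/(\varepsilon n)}\ge2,\qquad\eta=\varepsilon(M+2)\le2\varepsilon M,\qquad\zeta_j=4\eta(2n+1-j).$$
Then $(r^+)^2\le r^2+64\eta^2n^3\le r^2(1+1024\sigma)\le4r^2$. Define
$$h_j(y)=M\max_{i\le j}\big(\zeta_i-\langle u_i,y\rangle\big)+\|y\|-r^+,\qquad h_\infty(y)=(M+2)(\|y\|-r^+),$$
$$f_0(y)=\max\{h_n(y),\ h_\infty(y),\ \|y-q^+\|\}.$$
The function $f_0$ is convex and $(M+2)$-Lipschitz, and it attains its minimum $0$ at $q^+$.

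Let $Jx$ minimize $f_0(y)+\|x-y\|^2/(2\varepsilon)$, and put $Fx=(x-Jx)/\varepsilon$. Then $F$ is the gradient of the Moreau envelope of $f_0$, it is $1/\varepsilon$-Lipschitz, and $Fx\in\partial f_0(Jx)$; see [3]. This gives (a), and also $\|x-Jx\|\le\eta$.

If $Jx\ne q^+$, then $\langle Fx,Jx-q^+\rangle\ge f_0(Jx)\ge\|Jx-q^+\|$, so $\|Fx\|\ge1$. Otherwise $\|Fx\|=\|x-q^+\|/\varepsilon$. This gives (b).

There is a number $Q$, depending only on $\varepsilon,m,r$, such that $f_0(y)=h_\infty(y)$ for $\|y\|\ge Q$. Take $\nu=\eta/(Q+\eta)$ and assume the hypothesis of (c). We claim that
$$f_0(y)=f_j(y):=\max\{h_j(y),h_\infty(y)\}\qquad\text{for }\|y-x\|\le\eta .$$
This is clear if $\|x\|\ge Q+\eta$. Otherwise $|\langle u_i,y\rangle|\le2\eta$ for $i\ge j$. The numbers $\zeta_i$ decrease in steps of $4\eta$, so $h_n(y)=h_j(y)$. Moreover, $4M\eta n\ge4r\ge2r^+$, so
$$h_j(y)\ge4M\eta n+\|y\|-r^+\ge\|y\|+r^+\ge\|y-q^+\|.$$
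The claim follows.

The function $f_j$ is also convex and $(M+2)$-Lipschitz. The proximal points of $f_0$ and $f_j$ at $x$ thus both lie in the ball on which these functions agree, and so they coincide. Since $f_j$ involves neither $q$ nor $u_{j+1},\dots,u_n$, (c) holds. □

**Theorem 4.2.** *Let $\mathcal H$ be separable and infinite-dimensional, let $\mathcal C\in\{\mathcal D,\mathcal P,\mathcal G\}$, and suppose that $\sum\sigma_{\mathcal C}(\varepsilon_k,m_k)<\infty$. For every method with budget $\{m_k\}$ there is a $\mathcal C$-problem on which, with probability one, the outputs do not converge weakly to $x^*$. One may take $A=I$ and each $F_k$ to be $1/\varepsilon_k$-Lipschitz.*

*Proof.* Write $\sigma_k=\sigma_{\mathcal C}(\varepsilon_k,m_k)$. At the finitely many indices with $\sigma_k>10^{-3}$ take $S_k=I$. These mappings carry no information, so we may discard them and assume $\sigma_k\le10^{-3}$ for all $k$.

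*Construction.* Let $p^0$ be a unit vector, $V_0=\mathbb Rp^0$ and $r_0=1$. Given $V_{k-1}$ and $r_{k-1}$, apply Lemma 4.1 with $\varepsilon_k$, $m_k$ and $R=k$. It provides $W_k$, $\nu_k$ and $r_k=r_{k-1}^+$. Put $d_k=\dim W_k$ and $n_k=m_k+1$. Choose a finite-dimensional subspace $E_k\perp V_{k-1}$ with
$$\dim E_k-n_kd_k\ge2^kn_k^2d_k/\nu_k^2.\tag{4.2}$$
Let $P_k$ be the projection onto $V_k=V_{k-1}\oplus E_k$. None of these objects is random.

Draw frames $U^k$ from $W_k$ to $E_k$ with the orthogonally invariant distribution, independently of each other and of the seed. Put
$$p^k=(p^{k-1})^+,\qquad F_k=F_{p^{k-1},U^k}\circ P_k,\qquad S_k=I-F_k .$$
Composition with $P_k$ preserves the properties in Lemma 4.1(a). The increments $p^k-p^{k-1}$ are orthogonal, and
$$\|p^k\|^2\le\prod_{i=1}^\infty(1+1024\sigma_i)<\infty.$$
So $p^k$ converges to a point $p$ with $P_kp=p^k$. The affine set $\Omega'=p+(\bigcup_kV_k)^\perp$ is contained in $\Omega$.

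Let $\{y^k\}$ be bounded with $F_ky^k\to0$. By Lemma 4.1(b), $P_ky^k-p^k\to0$. Hence $P_iy^k\to p^i$ for each fixed $i$, and all weak cluster points of $\{y^k\}$ lie in $\Omega'$. This proves $(Z)$. Applied to constant sequences, it also shows that $\Omega=\Omega'$. For $A=I$ the solution is the point of $\Omega$ of least norm, so $x^*=p$.

*A modified run.* Fix $\ell\ge1$ and run the method with the following answers. Evaluations of $S_k$ with $k<\ell$ are answered correctly. For $k\ge\ell$, the $j$-th evaluation of $S_k$, at a point $y$, is answered by
$$y-\Phi_{k,j}(P_ky;U_1^k,\dots,U_j^k),$$
where $\Phi_{k,j}$ is the function from Lemma 4.1(c). Put $X_{k,j}=P_ky$, and $X_{k,j}=0$ if this evaluation never takes place.

The correct answers for indices below $\ell$ involve only $U^1,\dots,U^{\ell-1}$. Thus, for $k\ge\ell$, the point $X_{k,j}$ is determined by the seed, the frames other than $U^k$, and $U_1^k,\dots,U_{j-1}^k$. Condition on these data. For $i\ge j$, the image under $U_i^k$ of any unit vector is uniformly distributed on the unit sphere of a subspace of dimension at least $\dim E_k-n_kd_k$. Hence the conditional mean of $\|(U_i^k)^*X_{k,j}\|^2$ is at most
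$$\frac{d_k\|X_{k,j}\|^2}{\dim E_k-n_kd_k}.$$
Markov's inequality and (4.2) give
$$\mathbb P\big(\|(U_i^k)^*X_{k,j}\|>\nu_k\|X_{k,j}\|\big)\le2^{-k}n_k^{-2}.$$
Sum over $i$, $j$ and $k\ge\ell$. By Lemma 4.1(c), with probability at least $1-2^{1-\ell}$ every answer in the modified run is correct. In that event the modified run is the true run.

*Failure of convergence.* The modified run never uses $U^\ell_{n_\ell}$. Condition on the seed and on all other members of all frames. The modified outputs are then fixed, so they have at most one weak limit. The $E_\ell$-component of $p$, however, is a fixed vector plus $U^\ell_{n_\ell}\zeta_{n_\ell}(p^{\ell-1})$. This last vector is uniformly distributed on a sphere of positive radius in a space of dimension at least two. So the modified outputs converge weakly to $p$ with probability zero.

The true outputs therefore converge weakly to $p$ with probability at most $2^{1-\ell}$. Since $\ell$ is arbitrary, this probability is zero. By Fubini's theorem, almost every choice of frames gives the required problem. □

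**Corollary 4.3.** *Let $\mathcal H$ be separable and infinite-dimensional, and let $\mathcal C\in\{\mathcal D,\mathcal P,\mathcal G\}$. Some method with budget $\{m_k\}$ solves all $\mathcal C$-problems if and only if $\sum\sigma_{\mathcal C}(\varepsilon_k,m_k)=\infty$. In particular, the following are equivalent:*

(1) *$\sum(1-\xi_k)^2=\infty$;*

(2) *the algorithm of [17], with suitable parameters, solves all $\mathcal D$-problems;*

(3) *some method with a bounded budget solves all $\mathcal P$-problems.*

*Proof.* Combine Theorems 3.4 and 4.2, noting that the algorithm of [17] has budget $m_k=2$. □

## 5. Examples and the planar case

In the three examples, $\mathcal H$ is separable and infinite-dimensional.

**Example 5.1.** Let $\xi_k=1-(k+1)^{-a}$ and $m_k=\lceil k^b\rceil$, with $a,b\ge0$. Corollary 4.3 gives Table 2.

| Class | Solvable exactly when | For $\xi_k=k/(k+1)$ |
|---|---|---|
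| $\mathcal D$ | $b\ge2a-1$ | $b\ge1$ |
| $\mathcal P$ | $b\ge a-1/2$ | $b\ge1/2$ |
| $\mathcal G$ | $b\ge(a-1)/2$ | $b\ge0$ |

TABLE 2. Polynomial budgets.

**Example 5.2.** The corollary also shows how far $(Z)$ can be weakened for nonexpansive mappings $N_k$. Require its conclusion only for bounded sequences with $\|y^k-N_ky^k\|=o(\varepsilon_k)$. The substitution $N_k=I-2\varepsilon_kF_k$ identifies the resulting problems with the $\mathcal P$-problems. So a method with a bounded budget can solve them all if and only if $\sum\varepsilon_k^2=\infty$.

**Example 5.3.** Consider the $\mathcal D$-problems in which $F_k$ has a known Lipschitz constant $L_k\ge2$, and let $m_k\ge2$. Some method solves them all if and only if
$$\sum m_k\max\{\varepsilon_k,1/L_k\}^2=\infty .$$
For necessity, apply Theorem 4.2 with $\max\{\varepsilon_k,1/L_k\}$ in place of $\varepsilon_k$.

For sufficiency, whenever $1/L_k>\varepsilon_k$ replace $F_k$ by the extragradient mapping [10]
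$$\tilde F_kx=F_k\big(x-F_kx/(2L_k)\big),$$
which costs two evaluations. We have $\|\tilde F_kx-F_kx\|\le\|F_kx\|/2$, so the zeros and condition $(Z)$ are preserved. For a zero $p$ of $F_k$,
$$\langle\tilde F_kx,x-p\rangle\ge\frac{\langle\tilde F_kx,F_kx\rangle}{2L_k}\ge\frac{\|\tilde F_kx\|^2}{4L_k}.$$
Now apply Theorem 3.4(2) with budget $\lfloor m_k/2\rfloor$.

In the plane, the constants $\xi_k$ may tend to one exponentially fast.

**Theorem 5.4.** *Let $\mathcal H=\mathbb R^2$, and consider methods that evaluate $S_k$ once, at time $k$. Some such method solves all $\mathcal D$-problems if and only if $\sum2^k(1-\xi_k)=\infty$.*

*Proof.* Suppose that the series diverges. Split the indices into consecutive finite blocks $B_1,B_2,\dots$ with
$$\sum_{k\in B_l}2^{k-\min B_l}\varepsilon_k>l .$$
An evaluation of $S_k$ at $y$ yields the *cut* $\{p:\langle F_ky,y-p\rangle\ge\varepsilon_k\|F_ky\|^2\}$, which contains $\Omega$.

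Given a segment of length at most $1$, use the block $B_l$ as follows. Evaluate at the midpoint, intersect the segment with the cut, and repeat while the segment is nonempty. If $\|F_ky\|\ge1/l$, a segment of length $t$ becomes empty or has length at most $t/2-\varepsilon_k/l$. By the choice of $B_l$, either some residual is smaller than $1/l$ or the whole segment is removed.

Given $x$, let $Q$ be a square with centre $x$ and side $i^{-1/2}$. Apply this procedure to its four sides, using $B_{4i-3},\dots,B_{4i}$. Let $T_ix$ be the projection of $x$ onto the intersection $C$ of all the cuts obtained. Then (3.1) holds with $c_0=1/2$, $\rho_i=1/i$ and $e_i(x)=\sqrt i\,\|T_ix-x\|$.

If $e_i(x)<1/2$, then $C$ meets $Q$. Either a residual smaller than $1/i$ was found on $\partial Q$, or the convex set $C$ misses $\partial Q$ and so $\Omega\subset C\subset Q$. In both cases $\|F_ky\|\le1/i$ for some $y\in Q$ and some index $k$ in these four blocks. By Lemma 2.5, the present functions $e_i$ have property (2.3). Theorem 3.2 with $T_i'=I$ gives the required method.

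Conversely, suppose that the series converges. Choose $c>0$ with $c\sum2^k\varepsilon_k\le1/4$. Let $p=(u,v)$, where $u$ is uniform on $[0,1]$ and $v$ is an independent random sign. With $\operatorname{sgn}0=1$, define
$$F_kx=\begin{cases}(c\operatorname{sgn}(x_1-u),\,0),&|x_1-u|\ge c\varepsilon_k,\\ x-p,&\text{otherwise.}\end{cases}$$
Then $S_k\in\mathcal D(\varepsilon_k)$ and $\Omega=\{p\}$. Condition $(Z)$ holds because $\|F_kx\|\ge\min\{c,\|x-p\|\}$. Take $A=I$.

Run a method with all answers given by the first formula. For a fixed seed, its $k$-th evaluation point has at most $2^{k-1}$ possible values. So this run differs from the true run with probability at most $\sum2^{k-1}\cdot2c\varepsilon_k\le1/4$. It does not depend on $v$, so it converges to $p$ with probability at most $1/2$. Hence, for some $p$, the method converges to the solution with probability at most $3/4$. □

We have not determined the exact criterion in $\mathbb R^d$ for $d\ge3$.

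## References

[1] K. Aoyama and Y. Kimura, *Strong convergence theorems for strongly nonexpansive sequences,* Appl. Math. Comput., **217** (2011), 7537-7545.

[2] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings,* Fixed Point Theory Appl., **2014** (2014), Article 17.

[3] H.H. Bauschke and P.L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces,* 2nd ed., Springer, 2017.

[4] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes,* Israel J. Math., **29** (1978), 329-345.

[5] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I,* Math. Program., **184** (2020), 71-120.

[6] A. Cegielski, *Application of quasi-nonexpansive operators to an iterative method for variational inequality,* SIAM J. Optim., **25** (2015), 2165-2181.

[7] Y. Censor and Y. Shehu, *Minimax round complexity of delayed first-order methods for monotone variational inequalities,* arXiv:2612.09460 (2026).

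[8] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities,* Proc. Conference on Learning Theory, 2020.

[9] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization,* J. Complexity, **31** (2015), 1-14.

[10] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems,* Ekonom. i Mat. Metody, **12** (1976), 747-756.

[11] F. Lieder, *On the convergence rate of the Halpern-iteration,* Optim. Lett., **15** (2021), 405-418.

[12] P.E. Maingé, *A hybrid extragradient-viscosity method for monotone operators and fixed point problems,* SIAM J. Control Optim., **47** (2008), 1499-1515.

[13] A.S. Nemirovski and D.B. Yudin, *Problem complexity and method efficiency in optimization,* Wiley, 1983.

[14] Yu. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$,* Soviet Math. Dokl., **27** (1983), 372-376.

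[15] J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations,* Proc. International Conference on Machine Learning, 2022.

[16] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations,* arXiv:2612.09454 (2026).

[17] N.D. Truong, J.K. Kim and T.H.H. Anh, *Hybrid inertial contraction projection methods extended to variational inequality problems,* Nonlinear Funct. Anal. Appl., **27**(1) (2022), 203-221.

[18] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives,* Adv. Neural Inf. Process. Syst., **29** (2016).

[19] H.K. Xu, *Iterative algorithms for nonlinear operators,* J. London Math. Soc., **66** (2002), 240-256.

[20] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings,* Stud. Comput. Math., **8** (2001), 473-504.

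[21] I. Yamada and N. Ogura, *Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings,* Numer. Funct. Anal. Optim., **25** (2004), 619-655.
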